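\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\sF}{\mathcal F}
\newcommand{\sT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}

\title{Investing, Stopping and Gambler's Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A manager controls the volatility of a driftless fund, and is paid a
continuous function, bounded above or below, of its lowest, final and highest
levels. D\"umbgen and Rogers showed that this problem has the same value as an
optimal stopping problem for Brownian motion. We give an elementary proof. The
hard inequality is deduced from the gambler's ruin formula and a discrete
averaging argument, without the Dubins--Schwarz theorem and without
approximating the trading strategy. The same averaging gives their error bound
for the random walk approximation, when the reward has a nondecreasing modulus
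of continuity and the problem is well posed.
\end{abstract}

\section{Introduction.}\label{S0}

A hedge fund manager earns a share of the assets in the fund and a share of the
gains made on them. Because clients come and go as the fund moves, the year's
fees depend on its path. D\"umbgen and Rogers \cite{dr14} proposed a model in
which the path matters only through its minimum, its final value and its
maximum. Their main result is that choosing the volatility of the fund is worth
exactly as much as choosing when to stop a Brownian motion. They then replace
the Brownian motion by a symmetric simple random walk (SSRW) in order to
compute.

The proofs known to us start from the theorem of Dambis \cite{d65} and Dubins
and Schwarz \cite{ds65}, which writes the fund as a Brownian motion run on a
random clock. The reading of this clock at the end of the year need not be a
stopping time of the Brownian motion's own filtration, and the work lies in
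dealing with that. In \cite{dr14} the strategy is approximated by simple
integrands bounded away from zero, and two filtrations are then identified by
induction. Galichon, Henry-Labord\`ere and Touzi
\cite[Proposition 3.1]{ght14}, who treat rewards depending on the final value
and the maximum, appeal instead to a theorem of Szpirglas and Mazziotto
\cite{sm79}.

We do not introduce the clock. We cut the path into moves so small that the
reward hardly changes during any one of them, and record the lowest, final and
highest point of each move. By gambler's ruin these records, once rescaled, are
independent, and \emph{their law is the same whatever the manager does}. So the
manager only decides how many moves are made. On average this decision is
matched by rules that look at the records alone, and any such rule can be
applied to Brownian motion.

Section \ref{S1} states the equivalence and the random walk estimate. Section
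\ref{S2} compares the argument with earlier work. The proofs are in the
Appendix.

\section{From trading strategies to stopping rules.}\label{S1}

\subsection{The equivalence.}

All filtrations satisfy the usual conditions. Let $W$ be a standard
$(\sF_t)$-Brownian motion. A strategy is a previsible process $\theta$ with
$\int_0^1\theta_s^2\,ds<\infty$ almost surely, and it gives the fund the level
\[
  w_t=w_0+\int_0^t\theta_s\,dW_s .
\]
For a continuous process $M$ started at $w_0$, write
\[
  X^M_t\equiv\Bigl(\min_{s\leqslant t}M_s,\;M_t,\;\max_{s\leqslant t}M_s\Bigr),
\]
which lies in $D\equiv(-\infty,w_0]\times\mathbb R\times[w_0,\infty)$. Let
$F:D\to\mathbb R$ be the reward. For a Brownian motion $B$ started at $w_0$, on
any probability space, let $\sT(B)$ be the set of almost surely finite stopping
times of its augmented natural filtration, and put
\[
  V(B)\equiv\sup_{T\in\sT(B)}E\,F(X^B_T).
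\]
The following is the main result of \cite{dr14}, Lemma 1 there.

\begin{lemma}\label{L1}
Let $F$ be continuous, and bounded above or bounded below. Then for every
Brownian motion $B$ started at $w_0$,
\begin{equation}\label{main}
  \sup_\theta\,E\,F(X^w_1)=V(B),
\end{equation}
the value $+\infty$ being allowed.
\end{lemma}

\noindent{\sc Remarks.}
When $F$ is only bounded above, the reduction to simple integrands made in
\cite{dr14}\footnote{Comments on the proofs in \cite{dr14} refer to the arXiv
version.} can change the value. Take $w_0=0$ and $F(a,x,b)=x^2-\exp(x^4)$. The
strategy $\theta=0$ earns $-1$. Any other simple strategy earns $-\infty$:
given the past at the start of its last nonzero trading interval, $w_1$ is a
nondegenerate Gaussian variable with positive probability. Yet stopping $B$ at
$\pm\frac12$ earns $\frac14-e^{1/16}>-1$. In our proof the error in the reward
is at most $2\eps$ on every path, so the growth of $F$ plays no part.

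\medskip\noindent{\sc Proof of Lemma \ref{L1}.} This is given in the Appendix.

\subsection{Passing to a random walk.}

Here we allow any initial state $(a_0,x_0,b_0)\in D$ with
$a_0\leqslant x_0\leqslant b_0$. Let $B$ be a Brownian motion and $S$ a SSRW
with step $h>0$, both started at $x_0$. Their running minima
$\underline B,\underline S$ start from $a_0$, and their running maxima
$\bar B,\bar S$ start from $b_0$. Put
\[
  V\equiv\sup_T E\,F(\underline B_T,B_T,\bar B_T),\qquad
  V^h\equiv\sup_N E\,F(\underline S_N,S_N,\bar S_N),
\]
where $T$ and $N$ range over the almost surely finite stopping times of $B$ and
of $S$. We call the problem \emph{well posed} if every expectation in the
definition of $V$ exists in $[-\infty,\infty]$ and $V<\infty$. The next
statement is Lemma 2 of \cite{dr14}, with the monotonicity of the modulus of
continuity made explicit.

\begin{lemma}\label{L2}
Suppose that $|F(y)-F(y')|\leqslant\psi(\|y-y'\|)$ on $D$, where $\|\cdot\|$ is
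the Euclidean norm and $\psi$ is nondecreasing with $\psi(0+)=0$. If the
problem is well posed, then
\[
  |V^h-V|\leqslant\psi(h\sqrt3).
\]
\end{lemma}

\noindent{\sc Remarks.}
In \cite{dr14} a Brownian stopping time is postponed until the embedded walk
completes its next step. This can displace $B$ by almost $2h$. To obtain the
constant $\sqrt3$ we wait only until $B$ next touches the grid.

\medskip\noindent{\sc Proof of Lemma \ref{L2}.} This is given in the Appendix.

\section{Conclusions.}\label{S2}

The hard half of the equivalence needs only optional stopping for bounded
martingales and conditional probabilities of countably many events. It uses no
quadratic variation, no characterization of Brownian motion, no time-changed
filtration and no limit of stochastic integrals. This is the sense in which the
proof is simpler than the earlier ones.

The most direct alternative we know is to apply the Dubins--Schwarz theorem,
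disintegrate the resulting stopping time over the Brownian path, and invert its
conditional distribution function as in Shmaya and Solan \cite{ss14}. That
route is quick to state once those results are granted, and it also covers
discontinuous rewards, which ours does not. Here the continuity assumed in
Lemma \ref{L1} takes the place of that machinery.

The ingredients are not new. Sampling at level crossings is classical; see
Knight \cite{k62} for Brownian motion, Sz\'ekely and Szabados \cite{sz04} for
continuous local martingales, and Dolinsky and Soner \cite{ds14} for robust
hedging. A step size depending on the state is familiar from the walk on
spheres \cite{m56}. The averaging in Lemma \ref{L3} is a form of Kuhn's theorem
on mixed strategies, for which see Solan, Tsirelson and Vieille \cite{stv12},
and its quantile rule appears in the proof of Lemma 2 of \cite{dr14}. Cox and
Ob\l\'oj \cite{co08} transfer to the walk those Brownian stopping times which
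end on the grid. The easy inequality in \eqref{main} is proved as in
\cite{dr14}. What we have not seen elsewhere is the combination used for the
hard inequality: steps fitted to $F$, with the exact extremes of each step
kept, so that discrete averaging suffices.

\section{Appendix}

A \emph{rule} for a random sequence $\xi=(\xi_1,\xi_2,\ldots)$ is an almost
surely finite time $N\geqslant0$ with $\{N=n\}\in\sigma(\xi_1,\ldots,\xi_n)$
for every $n$.

\begin{lemma}\label{L3}
Let $\nu$ be a random time in $\{0,1,\ldots\}$ such that, for each $n$, the
sequence $(\xi_k)_{k>n}$ is independent of
$(\xi_1,\ldots,\xi_n,I_{\{\nu=n\}})$. Let $G_n$ be a real measurable function
of $\xi_1,\ldots,\xi_n$. Then, provided the expectations exist,
\[
  E\,G_\nu\leqslant\sup_{\text{rules }N}E\,G_N .
\]
\end{lemma}

\noindent{\sc Proof of Lemma \ref{L3}.}
Put $p_n=P(\nu=n\mid\xi_1,\ldots,\xi_n)$. By hypothesis $p_n=P(\nu=n\mid\xi)$,
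so $\sum_np_n=1$ almost surely. Hence for $0<u<1$
\[
  N_u\equiv\min\{n:p_0+\cdots+p_n>u\}
\]
is a rule, and $\{u:N_u=n\}$ is an interval of length $p_n$. Applying Tonelli's
theorem to the positive and negative parts of $G$ gives
\[
  E\,G_\nu=\sum_nE[p_nG_n]=\int_0^1E\,G_{N_u}\,du\leqslant\sup_NE\,G_N .
  \qquad\square
\]

\bigskip\noindent{\sc Proof of Lemma \ref{L1}.}
Let $M$ be a continuous local martingale in any filtration $(\mathcal H_t)$,
started at $w_0$ and with almost surely unbounded paths. Let $T$ be an almost
surely finite $(\mathcal H_t)$-stopping time. We show that
\begin{equation}\label{key}
  E\,F(X^M_T)\leqslant V(B).
\end{equation}

Fix $\eps>0$. As $F$ is uniformly continuous on bounded sets, there is a Borel
function $\delta:D\to(0,1]$, taking finitely many values on each bounded set,
such that $|F(y')-F(y)|\leqslant\eps$ whenever
$\|y'-y\|_\infty\leqslant\delta(y)$. Define
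\[
  \sigma_0=0,\qquad Y_n=X^M_{\sigma_n},\qquad
  \sigma_{n+1}=\inf\{t>\sigma_n:|M_t-M_{\sigma_n}|=\delta(Y_n)\}.
\]
These stopping times are finite because $M$ is unbounded. They tend to infinity
because, on a bounded time interval, $M$ is uniformly continuous and
$\delta(X^M)$ is bounded away from zero. On $[\sigma_n,\sigma_{n+1}]$ we have
$\|X^M_t-Y_n\|_\infty\leqslant\delta(Y_n)$. So
$\nu\equiv\min\{n:\sigma_n\geqslant T\}$ satisfies
\begin{equation}\label{err}
  |F(X^M_T)-F(Y_\nu)|\leqslant2\eps .
\end{equation}

Let $\xi_{n+1}=(\ell,s,m)$ be the lowest, final and highest values of the
bounded martingale $(M_t-M_{\sigma_n})/\delta(Y_n)$,
$\sigma_n\leqslant t\leqslant\sigma_{n+1}$. Either $s=m=1$ or $s=\ell=-1$. By
optional stopping at the exits from $(-c,1)$ and $(-1,c)$, for $0<c\leqslant1$,
\[
  P(s=1,\ \ell>-c\mid\mathcal H_{\sigma_n})
  =P(s=-1,\ m<c\mid\mathcal H_{\sigma_n})=\frac{c}{1+c}.
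\]
These probabilities determine the conditional law of $\xi_{n+1}$. Thus
$\xi_{n+1}$ is independent of $\mathcal H_{\sigma_n}$, and the sequence $\xi$
is IID with a law that does not depend on $M$. Moreover, if $Y_n=(a,x,b)$ and
$d=\delta(Y_n)$, then
\[
  Y_{n+1}=\bigl(a\wedge(x+d\ell),\;x+ds,\;b\vee(x+dm)\bigr),
\]
so $Y_n$ is a fixed function of $\xi_1,\ldots,\xi_n$. Consequently
\[
  R\equiv\sup_{\text{rules }N}E\,F(Y_N)
\]
is the same number for every $M$.

Both $\{\nu=n\}$ and $\xi_1,\ldots,\xi_n$ are
$\mathcal H_{\sigma_n}$-measurable, so Lemma \ref{L3} applies, and with
\eqref{err} it gives $E\,F(X^M_T)\leqslant R+2\eps$. Now compute $R$ with
$M=B$. For each rule $N$ we then have $\sigma_N\in\sT(B)$ and
$Y_N=X^B_{\sigma_N}$, so $R\leqslant V(B)$. Since $\eps$ was arbitrary,
\eqref{key} follows.

Given a strategy, set $\theta_t=1$ for $t>1$, which makes $w$ unbounded. Then
\eqref{key} with $M=w$ and $T=1$ is the inequality $\leqslant$ in \eqref{main}.
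Taking for $M$ another Brownian motion shows also that $V(B)$ is the same for
all $B$.

For the reverse inequality we may therefore use
\[
  B_t\equiv w_0+\int_0^{t/(1+t)}\frac{dW_s}{1-s},
\]
which is a Brownian motion because it is continuous and has independent centred
Gaussian increments, with variance $t$ at time $t$. If $T\in\sT(B)$, then
$T'=T/(1+T)<1$ is an $(\sF_t)$-stopping time. So
$\theta_s=I_{\{s\leqslant T'\}}/(1-s)$, $s<1$, is a strategy, with
$\int_0^1\theta_s^2\,ds=T$. It gives $w_t=B_{T\wedge(t/(1-t))}$, and hence
$X^w_1=X^B_T$. \hfill$\square$

\bigskip\noindent{\sc Proof of Lemma \ref{L2}.}
Realize the walk as $S_n=B_{\sigma_n}$, where $\sigma_0=0$ and
$\sigma_{n+1}=\inf\{t>\sigma_n:|B_t-B_{\sigma_n}|=h\}$. Let
$\xi_n=S_n-S_{n-1}$, and write $X=(\underline B,B,\bar B)$ and
$Y=(\underline S,S,\bar S)$. Given $T\in\sT(B)$, put
\[
  \rho=\inf\{t\geqslant T:B_t\in x_0+h\mathbb Z\},
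\]
and define $\nu$ by $\sigma_\nu\leqslant\rho<\sigma_{\nu+1}$. The only grid
point visited during $[\sigma_\nu,\sigma_{\nu+1})$ is $S_\nu$, so
$B_\rho=S_\nu$. During $[T,\rho]$ the path stays within $h$ of $B_T$. Therefore
\[
  |B_T-S_\nu|\leqslant h,\qquad
  \bar B_T\leqslant\bar B_\rho\leqslant\bar S_\nu+h,\qquad
  \bar S_\nu\leqslant\bar B_\rho\leqslant\bar B_T+h,
\]
and likewise for the minima. It follows that
\begin{equation}\label{err2}
  |F(X_T)-F(Y_\nu)|\leqslant\psi(h\sqrt3).
\end{equation}

If $N$ is a rule and $T=\sigma_N$, then $\rho=T$ and $\nu=N$. So $E\,F(Y_N)$
exists, and \eqref{err2} gives $V^h\leqslant V+\psi(h\sqrt3)$.

For general $T$, the event $\{\nu=n,\ (\xi_1,\ldots,\xi_n)=e\}$ is known at
time $\rho$. On this event $\xi_{n+1},\xi_{n+2},\ldots$ are the steps of the
walk embedded in $B_{\rho+\cdot}-B_\rho$. By the strong Markov property, for
every measurable set $C$ of sequences,
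\begin{multline*}
  P\bigl(\nu=n,\ (\xi_1,\ldots,\xi_n)=e,\ (\xi_k)_{k>n}\in C\bigr)\\
  =P\bigl(\nu=n,\ (\xi_1,\ldots,\xi_n)=e\bigr)\,P(\xi\in C).
\end{multline*}
The same identity holds without the condition $\nu=n$, since the steps are IID.
So Lemma \ref{L3} applies and gives $E\,F(Y_\nu)\leqslant V^h$. By
\eqref{err2}, $V\leqslant V^h+\psi(h\sqrt3)$. \hfill$\square$

\end{document}
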